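# Order-Optimal Robust Predictor Feedback for Discrete-Time Linear Systems with Input Delays and No Poles on the Unit Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stabilizable linear discrete-time systems with a known input delay $r$ and time-varying multiplicative uncertainty. A Lyapunov redesign is developed from linear matrix inequalities whose size does not depend on $r$. If the nominal plant has no pole on the unit circle and $r$ is at least the state dimension, no causal controller tolerates more than a constant multiple of the uncertainty tolerated by this design. The constant depends only on the nominal poles, one design parameter and the number of uncertain parameters. For such plants the best possible margin is either infinite or of order $r^{-\nu}\beta^{-r}$, and its rate of decay is found explicitly in the single-input case. Plants of spectral radius one obey a power law under a nondegeneracy condition. For the uncertain integrator with unit delay, the exact margin is $(\sqrt5-1)/2$.

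## 1. Introduction

Predictor feedback compensates an input delay exactly when the model is exact [1]. Here we study how much model error can be accepted in the system

$$x(t+1)=Ax(t)+Bu(t-r)+\sum_{i=1}^p d_i(t)G_ix(t),\qquad x(t)\in\Re^n,\ u(t)\in\Re^m,\ d(t)\in[-a,a]^p. \tag{1.1}$$

The delay $r\ge1$ is known, and $d$ may vary arbitrarily. The full state is $z=(x,y_1,\dots,y_r)$, where $y_k(t)=u(t-r-1+k)$.

The closest earlier result is Theorem 3.2 of Karafyllis and Krstic [8], which treats $m=p=1$. It takes a quadratic Lyapunov function obtained by backstepping and selects the input that minimizes the worst next value of this function. Robust global exponential stability follows if three inequalities hold on regions of $\Re^{n+r}$. The design does not ensure these inequalities, and it is not compared with the best possible controller.

Other sufficient conditions for robustness of discrete-time predictors appear in [7,9]. For a fixed delay, polyhedral Lyapunov functions give a nonconservative method [2], which operates in dimension $n+rm$. Nonlinear feedback can outperform linear feedback under time-varying uncertainty [3]. For constant uncertainty, nonlinear dynamic feedback handles every compact set of stabilizable plants, while linear feedback does not [12]. Exact criteria with delay are available for mean-square stabilization [14] and for Nehari-type $H_\infty$ problems [10]. In general, criteria of these two kinds bound the margin of (1.1) from one side only.

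In the spirit of [13], we compare a design with all controllers. A *causal controller* is any family of maps

$$u(t)=K_t(z(0),d(0),\dots,d(t-1)).$$

This covers nonlinear, time-varying and adaptive state feedback with unlimited memory. A level $a$ is *attainable* if some causal controller ensures $|z(t)|\le\Gamma\sigma^t|z(0)|$ for all $z(0)$ and $d$, with constants $\Gamma>0$ and $\sigma\in(0,1)$. The *optimal margin* $a^*(r)\in[0,\infty]$ is the supremum of the attainable levels.

For stabilizable $(A,B)$, the paper establishes the following.

- Section 2 gives two conditions that every attainable level satisfies.
- Section 3 contains the main result, Theorem 3.1. Two linear matrix inequalities (LMIs), of orders $2n$ and $n$, produce a predictor gain and a Lyapunov function with guaranteed decrease. If $A$ has no eigenvalue on the unit circle and $r\ge n$, they reach $a^*(r)$ up to a factor independent of $r$, $B$ and the entries of the $G_i$. The conditions of [8] lose at least a factor of order $\sqrt r$ already for unstable scalar plants, however they are tuned (Example 3.4).
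- Section 4 determines the order of $a^*(r)$ for long delays. Theorem 4.1 gives the general law when $A$ has no eigenvalue on the unit circle. Theorem 4.2 gives an explicit formula for single-input plants in which the uncertainty links the reachable states to an unstable mode. Theorem 4.3 treats nondegenerate plants of spectral radius one. In Example 4.4, the level $0.535$ obtained in [8] for the integrator with unit delay is raised to the optimal value $0.618\ldots$

The main new step is Lemma 3.3. It turns a square-summable response into one with a fixed exponential decay rate, at a cost that is uniform in the state weight and in $B$.

*Notation.* A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the norm it induces, and $|x|_Q=(x'Qx)^{1/2}$. The spectral radius is $\rho(\cdot)$, and a matrix is Schur if its spectral radius is below one. We put

$$A_F=A+BF,\qquad \mathcal G(P)=\sum_{i=1}^pG_i'PG_i.$$

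The characteristic polynomial of $A$ is $\chi$. The spectral projections of $A$ for eigenvalues inside, on and outside the unit circle are $\Pi_s,\Pi_0,\Pi_u$. We write $f(r)\asymp g(r)$ if each is at most a constant multiple of the other for all large $r$. The value of the constant $C$ may change between formulas.

## 2. Conditions That Bind Every Controller

The following assumption is in force in all results.

**(H1)** *The pair $(A,B)$ is stabilizable and $B$ has full column rank.*

The rank condition only removes redundant inputs. The attainable levels form an interval. Also, $a^*(r)$ is nonincreasing in $r$, since a controller can add a step of delay itself.

An *$l$-response* to $e\in\Re^n$ is a sequence $\xi$ such that

$$\xi(0)=e,\qquad \xi(k+1)=A\xi(k)+Bv(k),\qquad v(k)=0\ \text{ for }k<l.$$

We use a standard fact of linear-quadratic control. Let $Q\succ0$ and let $(\gamma A,B)$ be stabilizable. Then the minimum of $\sum_k\gamma^{2k}|\xi(k)|_Q^2$ over the $0$-responses to $e$ is a quadratic form $e'X_\gamma e$. It is attained by a feedback $v=F_\gamma\xi$ with $\gamma A_{F_\gamma}$ Schur. No input weight is needed, because $B'QB\succ0$.

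Consequently, the minimum of $\sum_k|\xi(k)|_Q^2$ over the $l$-responses to $e$ is $e'\mathcal L_l(Q)e$, where

$$\mathcal L_l(Q)=\sum_{k<l}(A^k)'QA^k+(A^l)'X_1A^l.$$

The first lemma is, in substance, the necessity part of a mean-square criterion (compare [14]). We prove it in the form needed here.

**Lemma 2.1:** *If $a$ is attainable for the delay $r$, there is $P\succ0$ such that*

$$\mathcal L_r(Q)\preceq P,\qquad Q=I+a^2\mathcal G(P). \tag{2.1}$$

**Proof:** Let $d_i(t)=a\varepsilon_i(t)$, where the $\varepsilon_i(t)$ are independent uniform signs. Call a solution of (1.1) *admissible from $e$* if $z(0)=(e,0,\dots,0)$ and each $u(t)$ is a function of $\varepsilon(0),\dots,\varepsilon(t-1)$. Let $J(e)$ be the infimum of $\mathbb E\sum_t|x(t)|^2$ over these solutions.

Attainability gives $J(e)<\infty$, and clearly $J(e)\ge|e|^2$. The admissible solutions of finite cost form an inner product space, and $J^{1/2}$ is a quotient norm of this space. Hence $J(e)=e'Pe$ with $P\succ0$.

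Fix an admissible solution. Its mean $\xi=\mathbb Ex$ is an $r$-response to $e$. Define

$$x^{s,i}(t)=\mathbb E\big[\varepsilon_i(s)x(t)\,\big|\,\varepsilon(s+1),\varepsilon(s+2),\dots\big],$$

and define $u^{s,i}$ in the same way. Then $x^{s,i}(s+1)=aG_i\xi(s)$, and $(x^{s,i},u^{s,i})$ solves (1.1) for $t\ge s+1$. The input $u^{s,i}(t)$ vanishes for $t\le s$, and afterwards depends only on $\varepsilon(s+1),\dots,\varepsilon(t-1)$. After a time shift by $s+1$, the process $x^{s,i}$ is therefore admissible from $aG_i\xi(s)$.

The spaces of random variables of the form $\varepsilon_i(s)f(\varepsilon(s+1),\varepsilon(s+2),\dots)$ are orthogonal to one another and to the constants. The projection of $x(t)$ on such a space is $\varepsilon_i(s)x^{s,i}(t)$. Bessel's inequality gives

$$\mathbb E\sum_t|x(t)|^2\ge\sum_t|\xi(t)|^2+\sum_{s,i}J(aG_i\xi(s))=\sum_s|\xi(s)|_Q^2\ge e'\mathcal L_r(Q)e.$$

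Taking the infimum yields (2.1). ◁

For eigenvalues on the unit circle we need perturbations that persist over many steps. Given a finite word $\delta$ with letters in $[-a,a]^p$, let $\Phi_\delta$ be the corresponding transition matrix of (1.1) with $u=0$.

**Lemma 2.2:** *Let $a$ be attainable for the delay $r$. Let $\delta_+,\delta_-$ be words of length $h\ge1$, and let $\delta_0$ be a word of length $l\ge0$, where $2h+l\le r+2$. Then*

$$H=\tfrac12\Phi_{\delta_0}(\Phi_{\delta_+}-\Phi_{\delta_-})$$

*is Schur.*

**Proof:** Use a stabilizing controller and start at $z(0)=(e,0,\dots,0)$. Put $t_j=j(h+l)$. On $[t_j,t_{j+1})$ apply $\delta_{\varepsilon_j}$ and then $\delta_0$, where the $\varepsilon_j$ are independent uniform signs. We have

$$x(t_{j+1})=\Phi_{\delta_0}\Phi_{\delta_{\varepsilon_j}}x(t_j)+\sum_{s=t_j}^{t_{j+1}-1}\Psi_sBu(s-r),$$

where $\Psi_s$ is the transition matrix from time $s+1$ to time $t_{j+1}$.

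If $s\ge t_j+h-1$, then $\Psi_s$ is deterministic and $s-r\le t_j$, so the summand is independent of $\varepsilon_j$. If $s\le t_j+h-2$, then $s-r\le t_{j-1}$. In that case the summand vanishes for $j=0$ and is independent of $\varepsilon_{j-1}$ for $j\ge1$.

Thus $\bar x_j=\mathbb E[\varepsilon_0\cdots\varepsilon_{j-1}x(t_j)]$ satisfies $\bar x_{j+1}=H\bar x_j$ and $\bar x_0=e$. Since $\bar x_j\to0$ for every $e$, the matrix $H$ is Schur. ◁

## 3. Lyapunov Redesign with a Guaranteed Margin

For a gain $F$, define the nominal predictions by $x_0(z)=x$ and

$$x_k(z)=Ax_{k-1}(z)+By_k\quad(1\le k\le r),\qquad x_k(z)=A_Fx_{k-1}(z)\quad(k>r).$$

Put $T_k=A^k$ for $k\le r$ and $T_k=A_F^{k-r}A^r$ for $k>r$. Under the *predictor feedback* $u=Fx_r(z)$, the next state $z^+$ satisfies

$$x_k(z^+)=x_{k+1}(z)+T_kw,\qquad w=\sum_id_iG_ix. \tag{3.1}$$

The Lyapunov function of [8] weights the predictions geometrically. We use weights $c_k$ that stay almost constant over the middle of the delay interval. For $\gamma>1$, set

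$$\omega_k=\gamma^{2\min(k,|r-k|)},\qquad c_k=\Big(\sum_{j\ge k}\omega_j^{-1}\Big)^{-1},\qquad \Omega=c_0^{-1}\le\frac3{1-\gamma^{-2}}.$$

With the usual change of variables $Y=FZ$ [5], the design conditions are the following LMIs in $S\succ0$, $Z\succ0$ and $Y\in\Re^{m\times n}$:

$$\begin{pmatrix}Z-A^rS(A^r)'&\gamma(AZ+BY)\\ \gamma(AZ+BY)'&Z\end{pmatrix}\succ0, \tag{3.2}$$

$$S\succ p\,\Omega\,a^2\sum_iG_i\Big(Z+\sum_{k<r}\omega_kA^kS(A^k)'\Big)G_i'. \tag{3.3}$$

Let $a_L(r)$ be the supremum of the levels at which they are feasible. The comparison with $a^*(r)$ uses one more assumption.

**(H2)** *The matrix $A$ has no eigenvalue on the unit circle.*

**Theorem 3.1:** *Assume (H1).*

**(i)** *Suppose that (3.2), (3.3) hold with $a>0$, and put $F=YZ^{-1}$. There are $Q\succ0$ and $\epsilon>0$ such that*

$$V(z)=\sum_{k\ge0}c_k|x_k(z)|_Q^2$$

*is a positive definite quadratic form and, for $u=Fx_r(z)$,*

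$$\max_{d\in[-a,a]^p}V(z^+)\le V(z)-\epsilon\,\Omega^{-1}|x|^2. \tag{3.4}$$

*The origin is robustly globally exponentially stable under this predictor feedback. The same holds under the feedback that minimizes $\max_dV(z^+)$ over $u$.*

**(ii)** *Assume (H2), and choose $\gamma>1$ so that no eigenvalue of $A$ has modulus in $[1/\gamma,\gamma]$. There is a constant $C$, depending only on $\chi$ and $\gamma$, such that*

$$a_L(r)\le a^*(r)\le C\sqrt p\;a_L(r)\qquad\text{for all }r\ge n. \tag{3.5}$$

**Remark 3.2:** The competing controllers in (3.5) may have arbitrarily large overshoot and arbitrarily slow exponential decay. To require a decay rate better than a given $\sigma<1$, apply the theorem to $(A/\sigma,B,G_i/\sigma)$, assuming that $(A/\sigma,B)$ is stabilizable. For any $A$, assumption (H2) then excludes at most $n$ values of $\sigma$.

We prepare the proof of (ii). In this preparation, and in the proof of (ii), constants depend only on $\chi$ and $\gamma$. Fix $\tau\in(0,1/\gamma)$ such that no eigenvalue has modulus in $[\tau,1/\tau]$.

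For $q\in\Re[\zeta]/(\chi)$, let $\|q\|$ be the sum of the absolute values of the coefficients of its representative of degree less than $n$. Then $\|q_1q_2\|\le C\|q_1\|\|q_2\|$. Write $\chi=\chi_s\chi_u$, separating the roots inside and outside the unit circle. Let $\pi_s,\pi_u$ be the associated idempotents, so that $\pi_s(A)=\Pi_s$ and $\pi_u(A)=\Pi_u$. With inverses taken modulo $\chi_u$, we have

$$\|\zeta^k\pi_s\|+\|\zeta^{-k}\pi_u\|\le C\tau^k,\qquad k\ge0. \tag{3.6}$$

For $Q\succ0$, introduce the norms $N\le N_\gamma$ by

$$N(e)^2=e'\mathcal L_n(Q)e,\qquad N_\gamma(e)^2=\sum_{k<n}|A^ke|_Q^2+|A^ne|_{X_\gamma}^2.$$

**Lemma 3.3:** *Under the assumptions of Theorem 3.1(ii), for all $Q\succ0$, all $q$ and all $e$,*

$$N_\gamma(q(A)e)\le C\|q\|\,N(e),$$

*where $C$ depends only on $\chi$ and $\gamma$.*

**Proof:** Since $|A^ke|_Q\le N(e)$ for $k<n$, the Cayley–Hamilton theorem gives

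$$|g(A)e|_Q\le\|g\|\,N(e)\quad\text{for every polynomial }g. \tag{3.7}$$

Let $\xi$ be the optimal $n$-response to $e$. Then $|\xi(k)|_Q\le N(e)$ for all $k$, and $\xi(k+1)=A_{F_1}\xi(k)$ for $k\ge n$. Let $\psi$ be the characteristic polynomial of the Schur matrix $A_{F_1}$.

The real monic polynomials of degree $n$ with all roots in the closed unit disc form a compact set. Each is invertible modulo $\chi_u$, so these inverses are uniformly bounded. Hence there is a multiple $\phi(\zeta)=\sum_{j<2n}\phi_j\zeta^j$ of $\psi$ such that

$$\phi\equiv\zeta^{2n}q\pmod{\chi_u},\qquad\sum_j|\phi_j|\le C\|q\|.$$

If $\chi_u=1$, take $\phi=0$.

Put $\eta(k)=\xi(k)-A^ke$ for $k\ge0$ and $\eta(k)=0$ for $k<0$. Every delayed copy of $\eta$ is an $n$-response to $0$. Therefore

$$\tilde\xi(k)=A^kq(A)e+\sum_{j<2n}\phi_j\,\eta(k+j-2n)$$

is an $n$-response to $q(A)e$.

For $k<3n$, inequality (3.7) and the bound on $\xi$ give $|\tilde\xi(k)|_Q\le C\|q\|N(e)$. For $k\ge3n$, we have

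$$\sum_j\phi_j\,\xi(k+j-2n)=\phi(A_{F_1})\,\xi(k-2n)=0,$$

because $\psi$ divides $\phi$. Thus

$$\tilde\xi(k)=A^{k-2n}\big(A^{2n}q(A)-\phi(A)\big)e,\qquad k\ge3n.$$

The polynomial $\zeta^{2n}q-\phi$ is divisible by $\chi_u$, so multiplication by $\pi_s$ leaves it unchanged modulo $\chi$. By (3.6) and (3.7),

$$|\tilde\xi(k)|_Q\le C\tau^k\|q\|N(e)\qquad\text{for all }k\ge0.$$

Finally, $N_\gamma(q(A)e)^2\le\sum_k\gamma^{2k}|\tilde\xi(k)|_Q^2$ and $\gamma\tau<1$. ◁

**Proof of Theorem 3.1:** *Step 1: an equivalent form of the LMIs.* When $\gamma A_F$ is Schur, consider the map and its adjoint

$$\mathcal T(P)=\sum_k\omega_kT_k'\mathcal G(P)T_k,\qquad\mathcal T^*(S)=\sum_iG_i\Big(\sum_k\omega_kT_kST_k'\Big)G_i'.$$

We claim that (3.2), (3.3) have a solution with $YZ^{-1}=F$ if and only if $\gamma A_F$ is Schur and

$$p\,\Omega\,a^2\,\mathcal T(P)\prec P\quad\text{for some }P\succ0. \tag{3.8}$$

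A linear map $\mathcal M$ that preserves positive semidefiniteness has spectral radius below one exactly when $\mathcal M(P)\prec P$ for some $P\succ0$. One direction follows by iteration and the other by a Neumann series. So (3.8) is equivalent to $p\Omega a^2\mathcal T^*(S)\prec S$ for some $S\succ0$.

By a Schur complement, (3.2) says that $Z\succ A^rS(A^r)'+\gamma^2A_FZA_F'$. This makes $\gamma A_F$ Schur and gives $Z\succeq\sum_{k\ge r}\omega_kT_kST_k'$. Then (3.3) implies the adjoint inequality. Conversely, given the adjoint inequality, take $Y=FZ$ and

$$Z=\sum_{j\ge0}\gamma^{2j}A_F^j\big(A^rS(A^r)'+\delta I\big)(A_F^j)'$$

with $\delta>0$ small. This proves the claim.

*Step 2: proof of (i).* Take $P$ from (3.8). For small $\epsilon>0$, the matrix $Q=\epsilon I+\mathcal G(P)$ satisfies

$$p\,\Omega\,a^2\sum_k\omega_kT_k'QT_k\preceq P.$$

The series for $V$ converges, since $c_k=(1-\gamma^{-2})\gamma^{2(k-r)}$ for $k\ge r$. The form $V$ is positive definite, since $x_0(z),\dots,x_r(z)$ determine $z$.

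The identity $c_k^{-1}=c_{k+1}^{-1}+\omega_k^{-1}$ and the Cauchy–Schwarz inequality give

$$c_k|x_{k+1}+T_kw|_Q^2\le c_{k+1}|x_{k+1}|_Q^2+\omega_k|T_kw|_Q^2.$$

Sum over $k$ and use (3.1) to obtain

$$V(z^+)\le V(z)-\Omega^{-1}|x|_Q^2+\frac{|w|_P^2}{p\,\Omega\,a^2}.$$

Since $|w|_P^2\le pa^2x'\mathcal G(P)x$, inequality (3.4) follows. It holds a fortiori for the minimizing input.

Along any solution, (1.1) expresses $By_k(t)$ through $x(t+k-1)$ and $x(t+k)$ with bounded coefficients. Hence $V(z(t))$ is at most a constant times $\sum_{k=0}^r|x(t+k)|^2$. By (3.4), $V$ never increases and loses a fixed fraction of its value every $r+1$ steps. This proves (i), and also the first inequality in (3.5).

*Step 3: proof of (ii).* Let $r\ge n$, let $Q\succ0$ be arbitrary, and take $F=F_\gamma$. For $0\le k\le r$,

$$A^ke=(\zeta^k\pi_s)(A)\,e+(\zeta^{k-r+n}\pi_u)(A)\,A^{r-n}e.$$

By (3.6) and (3.7),

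$$|A^ke|_Q\le C\big(\tau^kN(e)+\tau^{r-k}N(A^{r-n}e)\big).$$

Lemma 3.3 gives

$$\sum_{k\ge r}\omega_k|T_ke|_Q^2=|A^re|_{X_\gamma}^2\le C\,N(A^{r-n}e)^2.$$

Since $\omega_k\ge1$ and $\gamma\tau<1$, we conclude that

$$e'\mathcal L_r(Q)e\le\sum_k\omega_k|T_ke|_Q^2\le C\big(N(e)^2+N(A^{r-n}e)^2\big)\le2C\,e'\mathcal L_r(Q)e. \tag{3.9}$$

The last inequality holds because an $r$-response to $e$ is an $n$-response to $e$, and its part from time $r-n$ onward is an $n$-response to $A^{r-n}e$.

Now let $a$ be any level satisfying (2.1), with matrices $P$ and $Q$. Since $T_0=I$, inequality (3.9) gives

$$a^2\mathcal T(P)\prec\sum_k\omega_kT_k'QT_k\preceq CP.$$

By Step 1, the LMIs are feasible at the level $a/\sqrt{Cp\Omega}$. Lemma 2.1 and the bound on $\Omega$ give (3.5). ◁

**Example 3.4:** Let $n=m=p=1$, $A=\lambda>1$, $B=G_1=1$ and $r\ge2$. Lemma 2.2 with $h=1$, $l=r$, $\delta_\pm=\pm a$ and $\delta_0=0$ gives $a^*(r)\le\lambda^{-r}$. With $\gamma^2=\lambda$ and $F=-\lambda$, we have $\mathcal T(1)\le\lambda^{2r}/(1-\lambda^{-1})$. By (3.8),

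$$\frac{1-\lambda^{-1}}{\sqrt3}\,\lambda^{-r}\le a_L(r)\le a^*(r)\le\lambda^{-r}.$$

Up to scaling, the Lyapunov function of [8, Theorem 3.2] is

$$\bar V=\sum_{k=0}^rc^kx_k^2+\varphi\sum_{k=1}^rc^k(x_k-\mu x_{k-1})^2,\qquad c>1,\ \varphi>0,\ |\mu|<1.$$

The hypotheses of that theorem imply $\min_u\max_d\bar V(z^+)\le\bar V(z)$. Test this with $d=a$ at the state where $x_0=1$, $x_1=\dots=x_{r-1}=0$ and $x_r=s\ge0$. There $\bar V(z)\le(1+\varphi)(c+c^rs^2)$.

The terms of index $r-1$ in $\bar V(z^+)$ do not depend on $u$. Their sum is at least $c^{r-1}(1+\varphi)(s+\delta)^2$, where $\delta=a\lambda^{r-2}(\lambda-1)$. Choosing $s=\delta/(c-1)$ gives

$$\delta^2\le(c-1)c^{1-r}\le\frac1{r-1}.$$

For every choice of its parameters, that theorem can therefore certify only levels

$$a\le\frac{\lambda^2}{(\lambda-1)\sqrt{r-1}}\,\lambda^{-r}.$$

The improvement given by Theorem 3.1 is unbounded as the delay grows. ◁

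## 4. The Optimal Margin for Long Delays

In this section constants may depend on the plant, but not on $r$.

**Theorem 4.1:** *Assume (H1) and (H2). Either $a^*(r)=\infty$ for all $r$, or*

$$a^*(r)\asymp r^{-\nu}\beta^{-r},$$

*where $\nu$ is rational and $\beta\ge1$ is a product of rational powers of the moduli of the unstable eigenvalues of $A$.*

**Proof:** For a map $\mathcal L$ on positive definite matrices, let $\alpha[\mathcal L]$ be the supremum of the levels $a$ such that $\mathcal L(I+a^2\mathcal G(P))\preceq P$ for some $P\succ0$. Lemma 2.1 and Step 3 above show that $a^*(r)\asymp\alpha[\mathcal L_r]$. These quantities are positive, since (3.8) holds for small $a$.

If $\mathcal L\preceq C\tilde{\mathcal L}$ pointwise, the substitution $(P,a)\mapsto(CP,a/\sqrt C)$ gives $\alpha[\mathcal L]\ge\alpha[\tilde{\mathcal L}]/\sqrt C$.

We first remove the oscillation in $A^r$. Let $\Pi_\lambda$ be the spectral projection of the eigenvalue $\lambda$, and put

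$$M(r)=\sum_{|\lambda|>1}|\lambda|^r(A/\lambda)^r\,\Pi_\lambda.$$

This matrix is real, and its entries are polynomials in $r$ and the numbers $|\lambda|^r$. There are real polynomials $q_r,\tilde q_r$, with $\|q_r\|$ and $\|\tilde q_r\|$ bounded in $r$, such that

$$M(r)=q_r(A)A^{r-n},\qquad A^{r-n}=A^{r-n}\Pi_s+\tilde q_r(A)M(r).$$

Indeed, on the unstable generalized eigenspace of $\lambda$ they act as $(|\lambda|/\lambda)^rA^n$ and its inverse, and they vanish on the stable subspace.

By Lemma 3.3, (3.6) and (3.9), the matrix $\mathcal L_r(Q)$ is comparable to $\mathcal L_n(Q)+M(r)'\mathcal L_n(Q)M(r)$, uniformly in $Q$ and $r\ge n$. Hence

$$a^*(r)\asymp\Theta(M(r)),\qquad\Theta(M):=\alpha[\mathcal L_n+M'\mathcal L_nM].$$

The matrix $X_1$ is the least $X\succ0$ that satisfies $X=Q+A_F'XA_F$ for some $F$. Thus $\Theta$ is defined by a first-order formula over the reals. By the Tarski–Seidenberg theorem [4], every such formula is equivalent to a Boolean combination of polynomial sign conditions.

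A finite sum of terms $\kappa r^\theta b^r$, with $\kappa,\theta$ real and $b>0$, has constant sign for large $r$. So the statement $\Theta(M(r))=\infty$ is eventually true or eventually false. In the first case, monotonicity gives $a^*(r)=\infty$ for all $r$.

In the second case, describe the graph of $\Theta$ by finitely many polynomials $f(M,a)$. Each nonempty fiber of the graph is a single point. Therefore $\Theta(M(r))$ is a positive root of some $f(M(r),\cdot)$ that is not the zero polynomial. At such a root, the two largest terms have comparable absolute values.

Each coefficient of these polynomials is either identically zero or asymptotic to some $\kappa r^jb^r$. Here $j$ is an integer and $b$ is a product of unstable moduli. We thus obtain a constant $K$ and a finite list of functions $g(r)=r^{-\nu}\beta^{-r}$, with rational exponents as in the statement, such that for each large $r$ some member satisfies

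$$g(r)/K\le\Theta(M(r))\le Kg(r).$$

For each $g$, this statement is again eventually true or eventually false. So it is eventually true for some $g$. Monotonicity of $a^*$ forces $\beta\ge1$. ◁

The next two proofs use the standard $\ell_1$ small-gain argument [6]. If $A_F$ is Schur, iteration of (3.1) gives

$$x(t)=x_t(z(0))+\sum_{k<t}T_kw(t-1-k).$$

The predictor feedback is therefore robustly exponentially stabilizing whenever, in some induced norm,

$$a\sum_{i,k}\|T_kG_i\|<1. \tag{4.1}$$

Indeed, (4.1) persists with factors $\sigma^{-k-1}$ for $\sigma<1$ close to one, and induction then bounds $\sigma^{-t}\|x(t)\|$.

For a single input, define the $A$-invariant subspaces

$$W_1=\operatorname{span}\{B,AB,\dots,A^{n-1}B\},\qquad W_{j+1}=W_j+\sum_i\sum_{k<n}A^kG_iW_j.$$

They satisfy $W_{n+1}=W_n$. Put

$$g_j(r)=\max_i\ \max_{x\in W_j,\ |x|\le1}|A^r\Pi_uG_ix|,\qquad\theta(r)=\max_{1\le j\le n}g_j(r)^{1/j}.$$

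**Theorem 4.2:** *Assume (H1) and $m=1$.*

**(i)** *If $\Pi_uG_iW_n\ne\{0\}$ for some $i$, then, whether or not (H2) holds,*

$$a^*(r)\asymp1/\theta(r).$$

*This order is achieved by the predictor feedback with any fixed gain such that $A_F$ is Schur and $F\Pi_s=0$. If, in addition, $(A,B)$ is controllable, then $a^*(r)\asymp1/\max_i|A^rG_i|$.*

**(ii)** *If $\Pi_uG_iW_n=\{0\}$ for all $i$ and (H2) holds, then $\inf_ra^*(r)>0$.*

**Proof:** *Upper bound in (i).* Let $a>0$ be attainable, let $r\ge n$, and take $P,Q$ from Lemma 2.1. Put $\kappa_j=\max\{|x|_Q:x\in W_j,\ |x|\le1\}>0$. We first show that

$$\kappa_1|A^r\Pi_ue|\le C|e|_P\qquad\text{for all }e, \tag{4.2}$$

with $C$ independent of $a$, $P$ and $Q$.

Let $\xi$ be the optimal $r$-response to $e$, so that $\sum_k|\xi(k)|_Q^2\le|e|_P^2$. Its input $v$ is square summable. Put $U(\zeta)=\sum_{j\ge0}v(r+j)\zeta^j$. If $\chi_j$ are the coefficients of $\chi$, the Cayley–Hamilton theorem gives

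$$\sum_{j=0}^n\chi_j\xi(k+j)=\sum_{l<n}b_l\,v(k+l),\qquad b_l=\sum_{j>l}\chi_jA^{j-1-l}B.$$

The vectors $b_l$ span $W_1$, so one of them has $Q$-norm at least $\kappa_1/C$. Let $b$ be this vector divided by its $Q$-norm, and put $f(\zeta)=\sum_l(b'Qb_l)\zeta^{n-1-l}$. Then

$$\|fU\|_{H^2}\le C|e|_P,\qquad\max_{|\zeta|=1}|f(\zeta)|\ge\kappa_1/C.$$

Reflecting the zeros of $f$ that lie inside the disc gives a polynomial $\tilde f=f_0\prod_l(1-\alpha_l\zeta)$ with $|\alpha_l|\le1$ and $|\tilde f|=|f|$ on the unit circle. Hence $2^n|f_0|\ge\kappa_1/C$ and $|\tilde f(\zeta)|\ge|f_0|(1-|\zeta|)^n$ in the disc.

Fix $\varrho<1$ such that $\varrho|\lambda|>1$ for every eigenvalue with $|\lambda|>1$. Since $\|\tilde fU\|_{H^2}=\|fU\|_{H^2}$, we get $|U|\le C|e|_P/\kappa_1$ on $|\zeta|=\varrho$. Cauchy's estimate gives $|v(r+j)|\le C\varrho^{-j}|e|_P/\kappa_1$. Because $\xi(k)\to0$,

$$A^r\Pi_ue=-\sum_{j\ge0}A^{-j-1}\Pi_uB\,v(r+j),$$

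with the inverse taken on the unstable subspace. This proves (4.2).

By (2.1), $a|G_ix|_P\le|x|_Q$, and $|A^ke|_Q\le|e|_P$ for $k\le r$. The definition of $W_{j+1}$ therefore gives $\kappa_{j+1}\le C(1+1/a)\kappa_j$. Inequality (4.2) with $e=G_ix$ gives $\kappa_1g_j(r)\le C\kappa_j/a$.

It follows that $g_j(r)\le C(1+1/a)^j$, so $\theta(r)\le C(1+1/a)$. In case (i), $\theta(r)$ grows exponentially. Hence $a\le C/\theta(r)$ for large $r$.

*Lower bounds.* By stabilizability, a gain as in the statement exists, and the range of $I-\Pi_s$ lies in $W_1$. For this gain $T_k\Pi_s=A^k\Pi_s$, the range of $T_k(I-\Pi_s)$ lies in $W_1$, and

$$\sum_k|T_k(I-\Pi_s)e|\le C\big(|A^r\Pi_ue|+r^n|\Pi_0e|\big). \tag{4.3}$$

In case (i), put $\theta=\theta(r)$ and take $r$ so large that $\theta\ge r^n$. In case (ii), put $\theta=1$ and note that $\Pi_0=0$.

Choose an orthogonal decomposition $\Re^n=E_1\oplus\dots\oplus E_{n+1}$ with $W_j=E_1\oplus\dots\oplus E_j$ for $j\le n$. Writing $x^{(j)}$ for the components of $x$, define

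$$\|x\|=\sum_{j\le n}\theta^{j-1}|x^{(j)}|+\big(\theta^n+|A^r\Pi_u|\big)|x^{(n+1)}|.$$

Let $x\in E_j$ with $j\le n$. Then $A^k\Pi_sG_ix\in W_{\min(j+1,n)}$, and (4.3) gives

$$\sum_k\|T_kG_ix\|\le C\big(\theta^j+g_j(r)\big)|x|\le C\theta\|x\|.$$

For $x\in E_{n+1}$, the same sum is at most $C\|x\|$. Thus $\sum_{i,k}\|T_kG_i\|\le C\theta$, and (4.1) yields both lower bounds.

In the controllable case, $W_j=\Re^n$ for every $j$. Under the hypothesis of (i), $\theta(r)\asymp g_1(r)\asymp\max_i|A^rG_i|$. ◁

When $\rho(A)=1$, Lemma 2.2 takes the place of Lemma 2.1.

**Theorem 4.3:** *Assume (H1) and $\rho(A)=1$. Let $\nu$ be the largest size of a Jordan block of an eigenvalue on the unit circle. Suppose that, for some $i$ and some $\kappa>0$,*

$$\max_\pm\rho(A\pm aG_i)\ge1+\kappa a^{1/\nu}\quad\text{for all small }a>0. \tag{4.4}$$

*Then $a^*(r)\asymp r^{-\nu}$. This order is achieved by the predictor feedback with any fixed gain for which $A_F$ is Schur.*

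**Proof:** For a fixed stabilizing gain, $\sum_k|T_k|\le Cr^\nu$. So (4.1) gives the lower bound.

For the upper bound it suffices to consider attainable levels small enough for (4.4). Let $D=A\pm aG_i$ be the maximizing matrix. Lemma 2.2 with $l=0$ gives $\rho(D^k-A^k)<2$, and hence $|\operatorname{tr}D^k|\le3n$, for $1\le k\le r/2$.

Put $L=\lfloor r/(2n)\rfloor$. The first $n$ power sums of the eigenvalues of $D^L$ are bounded by $3n$. Newton's identities then bound the coefficients of its characteristic polynomial, and hence its eigenvalues. Therefore $(1+\kappa a^{1/\nu})^L\le C$, which gives $a\le Cr^{-\nu}$ for large $r$. ◁

For $m=1$, condition (4.4) holds for almost every $G_i$. Indeed, by (H1), an eigenvalue $\lambda$ on the unit circle has only one Jordan block. Choose one whose block has size $\nu$, with left eigenvector $\ell$ (a row) and right eigenvector $v$. If $\ell G_iv\ne0$, the eigenvalues of $A+sG_i$ near $\lambda$ are $\lambda+(bs)^{1/\nu}(1+o(1))$, where $b\ne0$ and all branches occur [11]. For $\nu\ge2$, some branch points out of the disc for one sign of $s$. For $\nu=1$, the same holds when $\operatorname{Re}(\bar\lambda\,\ell G_iv/\ell v)\ne0$.

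**Example 4.4:** The test system of [8] is

$$x(t+1)=(1+d(t))x(t)+u(t-r),\qquad|d(t)|\le a.$$

It is shown there that the deadbeat predictor requires $a<1/(r+1)$, and that redesign reaches $a=0.535$ when $r=1$.

Apply Lemma 2.2 with $\delta_\pm\equiv\pm a$ and $\delta_0\equiv a$. Every attainable level satisfies

$$\tfrac12\big((1+a)^h-(1-a)^h\big)(1+a)^{r+2-2h}<1,\qquad1\le h\le r/2+1. \tag{4.5}$$

For a lower bound we use the classical all-pass construction for the Nehari problem (compare [10]). Put $\vartheta=\pi/(2r+3)$ and $s_j=\sin((j+1)\vartheta)$. Define a static linear feedback of $z$ by

$$\sum_{j=0}^rs_j\,u(t-j)=-s_r\,x(t). \tag{4.6}$$

Let $f(\zeta)=\sum_{j=0}^rs_j\zeta^j$ and $f^\#(\zeta)=\zeta^rf(1/\zeta)$. The identity $s_j-s_{j-1}=2\sin(\vartheta/2)\,s_{r-j}$ gives

$$(1-\zeta)f(\zeta)+s_r\zeta^{r+1}=2\sin(\vartheta/2)\,f^\#(\zeta).$$

With $\zeta$ standing for the unit delay, the left side is the characteristic polynomial of the nominal loop. The coefficients of $f^\#$ are positive and strictly decreasing. By the Eneström–Kakeya theorem it has no zero in the closed unit disc, so the loop is stable.

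The transfer function from $w=dx$ to $x$ is $\zeta f/(2\sin(\vartheta/2)f^\#)$, and $|f|=|f^\#|$ on the unit circle. The small-gain theorem gives

$$a^*(r)\ge2\sin\frac{\pi}{4r+6}. \tag{4.7}$$

For $r=1$, condition (4.5) is $a(1+a)<1$, and the two bounds coincide:

$$a^*(1)=\frac{\sqrt5-1}2.$$

With $a=b/r$ and $h=\lfloor r/3\rfloor$, the left side of (4.5) tends to $(e^{2b/3}-1)/2$. Hence

$$\frac\pi2\le\liminf_{r\to\infty}r\,a^*(r)\le\limsup_{r\to\infty}r\,a^*(r)\le\frac32\ln3.$$

These two constants differ by less than five percent.

| $r$ | $1/(r+1)$ | Lower bound (4.7) | Upper bound (4.5) |
|---|---|---|---|
| 1 | 0.5000 | 0.6180 | 0.6181 |
| 2 | 0.3333 | 0.4450 | 0.4656 |
| 3 | 0.2500 | 0.3472 | 0.3661 |
| 5 | 0.1667 | 0.2410 | 0.2538 |
| 10 | 0.0909 | 0.1364 | 0.1434 |
| 20 | 0.0476 | 0.0730 | 0.0768 |

**Table 1:** The limit of the deadbeat predictor, and bounds on $a^*(r)$ rounded outward. ◁

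## 5. Concluding Remarks

For stabilizable plants with no pole on the unit circle and delay $r\ge n$, a linear predictor obtained from LMIs of fixed size tolerates a delay-independent fraction of the uncertainty that any causal controller can tolerate (Theorem 3.1). Up to that factor, the loss of robustness with growing delay is imposed by the plant, and Theorems 4.1 and 4.2 describe its rate.

The constant in (3.5) has not been optimized. It may be large when $n$ is large or when poles lie near the unit circle, and we do not claim that the LMIs outperform other designs at each fixed delay. With poles on the unit circle, the order of $a^*(r)$ is determined here only in the cases covered by Theorems 4.2(i) and 4.3. For the uncertain integrator with $r\ge2$, the exact margin within the bounds of Example 4.4 is left open.

## References

[1] Artstein, Z., "Linear systems with delayed controls: A reduction", *IEEE Transactions on Automatic Control*, 27, 1982, 869-879.

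[2] Blanchini, F., "Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions", *IEEE Transactions on Automatic Control*, 39(2), 1994, 428-433.

[3] Blanchini, F. and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear", *IEEE Transactions on Automatic Control*, 44(4), 1999, 802-807.

[4] Bochnak, J., M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] Boyd, S., L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, 1994.

[6] Dahleh, M. A. and I. J. Diaz-Bobillo, *Control of Uncertain Systems: A Linear Programming Approach*, Prentice-Hall, 1995.

[7] Gonzalez, A., A. Sala, P. Garcia and P. Albertos, "Robustness analysis of discrete predictor-based controllers for input-delay systems", *International Journal of Systems Science*, 44(2), 2013, 232-239.

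[8] Karafyllis, I. and M. Krstic, "Robust predictor feedback for discrete-time systems with input delays", arXiv:1212.0767, 2012.

[9] Lima, T. A., V. V. Viana, B. C. Torrico, F. G. Nogueira and D. de S. Madeira, "Newton-series-based observer-predictor control for disturbed input-delayed discrete-time systems", arXiv:2107.02004, 2021.

[10] Meinsma, G., L. Mirkin and Q.-C. Zhong, "A Nehari theorem for continuous-time FIR systems", *Proceedings of MTNS*, Notre Dame, 2002.

[11] Moro, J., J. V. Burke and M. L. Overton, "On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure", *SIAM Journal on Matrix Analysis and Applications*, 18(4), 1997, 793-817.

[12] Shakouri, A., M. Heidema and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback", arXiv:2608.19010, 2026.

[13] Xie, L.-L. and L. Guo, "How much uncertainty can be dealt with by feedback?", *IEEE Transactions on Automatic Control*, 45(12), 2000, 2203-2217.

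[14] Zhang, H., L. Li, J. Xu and M. Fu, "Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise", *IEEE Transactions on Automatic Control*, 60(10), 2015, 2599-2613.
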